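# Kernelization of Categorical Clustering with Size Constraints: Sparse Columns and Few Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Categorical Clustering, the columns of a matrix are to be partitioned into $k$ clusters whose total Hamming distance to their medians is at most $B$. Fomin, Golovach and Purohit [WADS 2021] proved that, over a fixed alphabet, the problem remains fixed-parameter tractable in $B$ when the cluster sizes are constrained. We show that for kernelization the constraints do matter.

Without constraints, the problem has a kernel of size polynomial in $B$ whenever every column has a bounded number of nonzero entries, and hence whenever the number of rows is bounded. With constraints, it is WK[1]-hard, and has no polynomial kernel unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}$, in each of these cases:

- equal cluster sizes and binary matrices with two ones per column;
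- cluster sizes differing by at most one and matrices with two rows;
- clusters of one constant size and matrices with three rows.

In the last two cases the alphabet is part of the input. Under the same assumption, these numbers of ones and rows are the smallest possible. In particular, for equal sizes and two rows we give a kernel with $O(B^3)$ columns.

## 1 Introduction

Applications of clustering often require that no cluster is too small or too large. We study the effect of this requirement on preprocessing. We consider two common kinds of categorical data: records with few attributes, and records in which few attributes differ from a default value. The basic problem is the following, where $d_H$ denotes the Hamming distance.

> **Capacitated Clustering**
>
> *Input:* An $m\times n$ matrix $\mathbf A=(\mathbf a_1,\dots,\mathbf a_n)$ over a finite alphabet $\Sigma$, and integers $k\ge1$, $B\ge0$ and $1\le p\le q$.
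>
> *Task:* Decide whether $\{1,\dots,n\}$ can be split into clusters $I_1,\dots,I_k$ with sizes in $[p,q]$ so that $\sum_{i=1}^k\sum_{j\in I_i}d_H(\mathbf c_i,\mathbf a_j)\le B$ for some medians $\mathbf c_1,\dots,\mathbf c_k\in\Sigma^m$.

Categorical Clustering is the case $p=1$, $q=n$, and Equal Clustering is the case $p=q=n/k$. In Balanced Clustering, the input instead specifies a bound $\delta$ on the difference of any two cluster sizes. In Factor-Balanced Clustering, it specifies a bound $\alpha$ on their ratio. Equal Clustering is also the case $\delta=0$ and the case $\alpha=1$.

Fomin, Golovach and Purohit [7] asked whether such constraints affect the parameterized complexity of clustering. They solved all these problems in time $2^{O(B\log B)}|\Sigma|^B(mn)^{O(1)}$, matching the bound then known for the unconstrained binary problem [6]. They also gave a polynomial kernel for Balanced Clustering with parameter $B+k+\delta$ and asked about polynomial Turing kernels.

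For the parameter $B$ alone, they observed that polynomial kernels are unlikely. That lower bound is inherited from the unconstrained problem, so it does not tell us whether the constraints are themselves an obstacle.

**Our results.** Our main theorem gives lower bounds on very restricted matrices. Throughout the paper, the parameter of a clustering problem is $B$.

**Theorem 1.** *Each of the following problems is WK[1]-hard and, unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}$, has no polynomial kernel or compression:*

1. *Equal Clustering for binary matrices with exactly two ones in every column;*
2. *Capacitated Clustering with $q=p+1$, Balanced Clustering with $\delta=1$, and Factor-Balanced Clustering, for matrices with two rows;*
3. *Equal Clustering with cluster size $192$ for matrices with three rows.*

*In (2) and (3), the alphabet is part of the input.*

Hermelin et al. [11] conjecture that no WK[1]-hard problem has a polynomial Turing kernel. Under this conjecture, the Turing kernel question of [7] has a negative answer for the parameter $B$, even on these matrices.

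The hardness is caused by the size constraints. Fix a symbol $0\in\Sigma$, and call a vector *$d$-sparse* if at most $d$ of its entries differ from $0$. All columns in Theorem 1 are $3$-sparse.

**Theorem 2.** *For every fixed $d$, Categorical Clustering for matrices with $d$-sparse columns over an arbitrary alphabet has a polynomial kernel with $O(B^{12d+5})$ columns.*

The degree of the kernel must grow linearly with $d$ unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}$ (Proposition 2). Finally, the cases just below those of Theorem 1 are tractable.

**Theorem 3.** *Equal Clustering for matrices with two rows has a kernel with $O(B^3)$ columns. All five problems are solvable in polynomial time for matrices with one row, and for binary matrices with $1$-sparse columns.*

Adding constant rows does not change an instance, so we obtain the following classification. Here "kernel" means a polynomial kernel, and "hard" means the conclusion of Theorem 1. In the last three lines the alphabet is part of the input.

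| Matrices | Categorical | Equal | Capacitated, Balanced, Factor-Balanced |
|---|---|---|---|
| binary, $1$-sparse | in P | in P | in P |
| binary, $d$-sparse, fixed $d\ge2$ | kernel | hard | hard |
| $m=1$ | in P | in P | in P |
| $m=2$ | kernel | kernel | hard |
| fixed $m\ge3$ | kernel | hard | hard |

**High-level overview of the proof of Theorem 1.** Without constraints, identical columns can be kept together. The clusters of a solution can then be replaced one at a time, which is the basis of Theorem 2. With constraints, a group of identical columns may have to be split among several clusters. The key lemma of [7] says that the intersection graph of groups and clusters can be assumed to be a forest. We use large trees of this forest to encode large sets, although a single column carries very few symbols.

Our instances contain *blocks*, which are groups of exactly $p$ identical columns, and groups that are slightly too small. The latter are completed by breaking up blocks. In the first two reductions, a broken block leaves a remainder. The remainders can be used cheaply only if all blocks representing the same set are broken together. In the third reduction, the sizes force the broken blocks to form long paths, and the third row propagates the name of a set along each path. The main work is to exclude solutions that break up the small groups instead.

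**Related work.** Feige [4] proved that binary Categorical Clustering is NP-hard for $k=2$. Fomin, Golovach and Panolan [6] gave a polynomial kernel for the parameter $B+k$ and a conditional lower bound for $B$ alone. For unbounded alphabets, the problem is W[1]-hard with parameter $B+m$ [8].

The closest result is due to Bandyapadhyay, Fomin, Golovach, Purohit and Simonov [2]. They gave a $2$-approximate polynomial kernel for Equal Clustering, and excluded an exact one for binary matrices unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}$. We take from their reduction both the source problem and the idea of completing small groups by splitting full ones. WK[1]-hardness for unrestricted matrices can also be derived from it. However, the dimension, the number of ones per column and the cluster size are all unbounded in that reduction. On unrestricted matrices, polynomial kernels are already excluded without constraints [6].

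Recent related results include a kernel for $k$-median in the Ulam metric, with both $k$ and the cost as parameters [1], and lower bounds for size-constrained clustering of networks under structural parameters [10].

**Organization of the paper.** Section 2 introduces notation and the source problem. We prove Theorem 1 in Section 3, and Theorems 2 and 3 in Section 4. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Basic notation

**Matrices and vectors.** We write $[N]=\{1,\dots,N\}$. The *multiplicity* $w(\mathbf c)$ of $\mathbf c\in\Sigma^m$ is the number of columns equal to $\mathbf c$. An optimal median of a cluster is obtained by taking a most frequent symbol in each row. In our constructions, a *fresh* symbol is one not used before.

**Parameterized complexity.** We refer to [9] for background. A *polynomial compression* is a polynomial-time reduction to some language whose output size is polynomial in the parameter. It is a *kernel* if the target is the problem itself. A *polynomial Turing kernel* solves the problem in polynomial time using oracle queries of size polynomial in the parameter.

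A *polynomial parameter transformation* (PPT) is a polynomial-time many-one reduction that increases the parameter at most polynomially. Both WK[1]-hardness [11] and the nonexistence of polynomial compressions are transferred by PPTs.

### 2.2 Solutions, moves and plans

A *move* $\mathbf u\to\mathbf v$ is an ordered pair of distinct vectors, and its *length* is $d_H(\mathbf u,\mathbf v)$. A *plan* is a multiset of moves, and its length is the sum of their lengths. Its *result* is the function

$$w'(\mathbf c)=w(\mathbf c)+\#\{\text{moves entering }\mathbf c\}-\#\{\text{moves leaving }\mathbf c\}.$$

A vector is a *source* if some move leaves it, and a *destination* if some move enters it. A plan is *reduced* if no vector is both.

Two moves $\mathbf u\to\mathbf v$ and $\mathbf v\to\mathbf x$ can be replaced by $\mathbf u\to\mathbf x$, or deleted if $\mathbf u=\mathbf x$. This preserves the result, decreases the number of moves and does not increase the length. Hence every plan can be made reduced.

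**Lemma 1.** *An instance of Capacitated Clustering is a yes-instance if and only if there are a plan of length at most $B$ and nonnegative integers $k_{\mathbf c}$ with sum $k$ such that $pk_{\mathbf c}\le w'(\mathbf c)\le qk_{\mathbf c}$ for all $\mathbf c$.*

*Proof.* Given a solution, move each column to its median if they differ, and let $k_{\mathbf c}$ count the clusters with median $\mathbf c$.

Conversely, make the plan reduced. Since $w'\ge0$, each source has enough copies to assign a different column to each of its moves. Carry out the moves, and split the $w'(\mathbf c)$ columns now located at $\mathbf c$ as evenly as possible into $k_{\mathbf c}$ clusters with median $\mathbf c$. ∎

For Equal Clustering with $p=n/k$, a plan is *valid* if its length is at most $B$ and all values of $w'$ are nonnegative multiples of $p$. By Lemma 1, a solution exists exactly when a valid plan does.

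### 2.3 Hardness of set matching

In Perfect Set Matching, we are given integers $r\ge3$ and $t\ge1$ and a family $\mathcal F$ of $r$-element subsets of $[N]$, where $N=rt$. The question is whether $\mathcal F$ contains a *perfect matching*, that is, $t$ pairwise disjoint sets. The parameter is $N$. We assume that $|\mathcal F|>t$, since otherwise the problem is trivial.

**Proposition 1.**

- **(a)** (Dell and Marx [3, Theorem 1.2 and Lemma 3.2].) *For fixed $r\ge3$ and $\varepsilon>0$, Perfect Set Matching has no compression of size $O(N^{r-\varepsilon})$ unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}$.*
- **(b)** (Hermelin et al. [11].) *Exact Set Cover, which asks whether some sets of a given family partition the universe, is WK[1]-complete when parameterized by the size of the universe.*

**Lemma 2.** *When $r$ is part of the input, Perfect Set Matching is WK[1]-hard and has no polynomial compression unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}$.*

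*Proof.* The second claim follows from (a). For the first, take an instance of Exact Set Cover with a universe $U$ of size $r\ge3$. Add the empty set to the family, and add a sequence of $r^2-r$ new elements to the universe. Replace every set $S$ by all sets $S\cup I$, where $I$ consists of $r-|S|$ consecutive new elements.

A perfect matching restricts to an exact cover of $U$. Conversely, pad an exact cover with empty sets until it has $r$ members. The required interval lengths then sum to $r^2-r$, so the intervals can be chosen to partition the new elements. ∎

## 3 Lower bounds for parameterization by $B$

By Lemma 2, it suffices to give a PPT from Perfect Set Matching to each problem in Theorem 1. Fix an instance $(\mathcal F,r,t)$ with $N=rt$. All three constructions take polynomial time and have $B=O(N^3)$.

### 3.1 Binary matrices with two ones per column

Set

$$\eta=2N+1,\qquad p=r\eta,\qquad g=p-\eta,\qquad B=2gN+pt.$$

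We construct a bipartite multigraph with a vertex $x_S$ for each $S\in\mathcal F$ and a vertex $y_i$ for each $i\in[N]$.

- For all $S\in\mathcal F$ and $i\in S$, add the edge $x_Sy_i$ with multiplicity $p$. These edges are the *blocks*.
- Join each $y_i$ to $g$ new leaves by edges of multiplicity $p-1$. These edges are the *stubs*.

Let $\mathbf A$ be the vertex–edge incidence matrix. We identify binary vectors with sets of vertices. Since $gN=p(N-t)$, the number of columns is $pk$, where

$$k=r|\mathcal F|+gN-N+t.$$

**Lemma 3.** *This instance of Equal Clustering is a yes-instance if and only if $\mathcal F$ has a perfect matching.*

*Proof.* Suppose that there is a perfect matching. For each of its sets $S$ and each $i\in S$, move one copy of $x_Sy_i$ to every stub at $y_i$, and the other $\eta$ copies to the vector $\{x_S\}$. All resulting multiplicities are $0$ or $p$, and the length is $2gN+\eta N=B$.

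For the converse, take a valid reduced plan. All multiplicities are at most $p$. Hence every source has $w'=0$, and every other edge has $w'\ge p$.

For each stub that is not a source, call one move entering it its *repair*. The number of moves entering a vector $\mathbf c$ that are not repairs is a multiple of $p$, and we write it as $p\,e(\mathbf c)$. Let $e=\sum_{\mathbf c}e(\mathbf c)$, and let $s$ be the number of sources. Counting clusters gives $k=(r|\mathcal F|+gN-s)+e$, so $e=t+s-N$.

Let $z$ be the number of vertices $y_i$ incident with no source. Every source is incident with exactly one $y_i$, so $s=N-z+f$ for some $f\ge0$. Thus $e=t+f-z$.

A repair of a stub at $y_i$ has length $2$ if it comes from an edge at $y_i$, and length $4$ otherwise. Let $\sigma_1$ count the repairs of length $4$, so that $\sigma_1\ge gz$. Let $\sigma_2$ count the moves that are not repairs and have length at least $2$. There are at least $gN-s$ repairs, and therefore

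$$B\ge 2(gN-s)+pe+2\sigma_1+\sigma_2 .$$

Substituting $B$, $s$ and $e$, we get

$$(p-2)(f-z)+2\sigma_1+\sigma_2\le 2N. \tag{1}$$

In particular, $(p-2)f+(2g-p+2)z\le2N$. Both coefficients exceed $2N$, because $p\ge3\eta$ and $2g-p=(r-2)\eta$. Hence $f=z=0$. It follows that each $y_i$ is incident with exactly one source, that $e=t$, and, by (1), that $\sigma_1+\sigma_2<\eta$.

The multiplicity of the source at $y_i$ exceeds the number of repaired stubs at $y_i$ by exactly $\eta$, whether this source is a block or a stub. It supplies all repairs of length $2$ at $y_i$. Consequently, any $j$ sources together make at most $j\eta+\sigma_1$ moves that are not repairs.

Consider a vector $\mathbf c$ with $e(\mathbf c)\ge1$, and let $j$ be the number of sources at distance $1$ from it. Then

$$r\eta\,e(\mathbf c)\le j\eta+\sigma_1+\sigma_2<(j+1)\eta,$$

so $j\ge r\,e(\mathbf c)\ge3$. A set at distance $1$ from an edge has one or three vertices, and three vertices of a bipartite graph span at most two distinct edges. Hence $\mathbf c$ is a single vertex incident with at least three sources. This vertex is neither a leaf nor some $y_i$, so it is $x_S$ for some $S$.

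There are only $r$ blocks at $x_S$. Thus $e(\mathbf c)=1$, and all these blocks are sources. Since $e=t$, we obtain $t$ such sets $S$. They are pairwise disjoint, because each $y_i$ is incident with only one source. ∎

### 3.2 Matrices with two rows

With two rows, there is no counterpart of the cheap median $\{x_S\}$. We replace it by a group of columns that can absorb the remainders but need not do so. This is where two permitted sizes are used. Set

$$\eta=N+2,\qquad a=r\eta,\qquad g=2a,\qquad p=g+\eta,\qquad B=pN=gN+at.$$

The matrix has the following columns, where each $*$ is a fresh symbol.

- For all $S\in\mathcal F$ and $i\in S$, a *block* $(x_S,y_i)$ of multiplicity $p$.
- For each $i\in[N]$, $g$ distinct *stubs* $(*,y_i)$, each of multiplicity $p-1$.
- For each $S\in\mathcal F$, a *collector* $(x_S,*)$ of multiplicity $(p-a)(p+1)$.

The multiplicity of a collector is $a$ less than $(p-a+1)p$. We put

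$$k=\sum_{\mathbf c}\lfloor w(\mathbf c)/p\rfloor+gN-N+t .$$

**Lemma 4.** *If $\mathcal F$ has a perfect matching, then there is a $k$-clustering of cost at most $B$ with all sizes in $\{p,p+1\}$. If there is a $k$-clustering of cost at most $B$ with all sizes at least $p$, then $\mathcal F$ has a perfect matching.*

*Proof.* For each set $S$ of a perfect matching and each $i\in S$, move one copy of $(x_S,y_i)$ to every stub containing $y_i$, and $\eta$ copies to the collector of $S$. These are $pN$ moves of length $1$. Now $N$ blocks have vanished and every stub forms a cluster of size $p$. Each of the $t$ chosen collectors forms $p-a+1$ clusters of size $p$, and every other collector forms $p-a$ clusters of size $p+1$. Together with the untouched blocks, this gives $k$ clusters.

For the second claim, Lemma 1 gives a reduced plan of length at most $B$ with $\sum_{\mathbf c}\lfloor w'(\mathbf c)/p\rfloor\ge k$. Define the *gain* of $\mathbf c$ as $\lfloor w'(\mathbf c)/p\rfloor-\lfloor w(\mathbf c)/p\rfloor$. The total gain is at least $gN-N+t$.

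Call a stub *special* if no move enters it, and a block *special* if it is a source. Every source other than a collector is special. Let $u$ and $b$ be the numbers of special stubs and special blocks. Let $z$ be the number of symbols $y_i$ that occur in no special vector. Then $u+b=N-z+f$ for some $f\ge0$.

Let $h$ be the number of collectors with positive gain. The other $gN-u$ stubs also have positive gain, so the positive gains sum to $gN-u+h+e$ for some $e\ge0$. Every special block has gain $-1$. Hence $gN-u+h+e-b\ge gN-N+t$, that is,

$$h\ge t+f-z-e. \tag{2}$$

The first unit of gain requires one entering move at a stub and $a$ entering moves at a collector. Every other unit of gain requires $p$ entering moves. If $\sigma$ denotes the number of moves of length $2$, then $B\ge gN-u+ah+pe+\sigma$. Equivalently,

$$a(h-t)+pe+\sigma\le u. \tag{3}$$

If $y_i$ occurs in no special vector, then each of its $g$ stubs receives a move of length $2$. So $\sigma\ge gz$. Combining this with (2), (3) and $u\le N+f$ gives

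$$(a-1)f+(g-a)z+(p-a)e\le N .$$

All three coefficients exceed $N$, so $f=z=e=0$. Thus every $y_i$ occurs in exactly one special vector, and $b=N-u$. Moreover, $h\ge t$ by (2), and then $\sigma\le u$ by (3).

Choose $t$ collectors with positive gain. Consider them together with the $g(N-u)$ stubs that share a symbol with a special block. These vectors receive at least

$$at+g(N-u)=p(N-u)+\eta u$$

moves. Those of length $1$ all leave special blocks, which have $p(N-u)$ copies in total. Hence $\eta u\le\sigma\le u$, and so $u=\sigma=0$.

Every special block therefore sends at least $g$ copies to stubs, and at most $\eta$ to its collector. A chosen collector receives at least $r\eta$ moves, so all $r$ blocks of its set are special. Since every $y_i$ occurs in only one special block, the $t$ chosen sets are pairwise disjoint. ∎

Lemma 4 settles Capacitated Clustering with $q=p+1$. For the other two problems, note that

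$$n-pk=gN(p-1)+|\mathcal F|(p-a)-p(gN-N+t)=(p-a)(|\mathcal F|-t)>0 .$$

Hence every $k$-clustering has a cluster of size at least $p+1$. Either of the constraints $\delta=1$ and $\alpha=(p+1)/p$ then forces all sizes to be at least $p$. Both are satisfied by sizes in $\{p,p+1\}$, so Lemma 4 applies to them as well.

### 3.3 Three rows and clusters of constant size

Let $p=192$. We introduce *public* symbols $\lambda_{i,j}$ and $\mu_{i,j}$ for $i\in[N]$ and $j\in[t]$. For odd $i$, the symbols $\lambda_{i,j}$ are used in the first row and the symbols $\mu_{i,j}$ in the second. For even $i$, the two rows are exchanged. The *site* of a vector consists of its first two entries.

For all $S\in\mathcal F$, $i\in[N]$ and $j,s\in[t]$ satisfying

$$s=1\iff i\in S,$$

we create a *block* of $p$ identical columns. Their site consists of $\lambda_{i,j}$ and $\mu_{i,s}$, and their third entry is $S$. We call $S$ the *color* of the block.

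A *hub* $h$ with *deficit* $D_h$ is a set of $p-D_h$ columns with a common site, each with its own fresh symbol in the third row. We create two kinds of hubs.

- For all $i<N$ and $j\in[t]$, a *link* of deficit $16$, whose site consists of $\lambda_{i,j}$ and $\lambda_{i+1,j}$.
- *Stubs* of deficit $8$, whose sites consist of one public and one fresh symbol. We add them until every $\lambda_{i,j}$ occurs in exactly $8$ hubs and every $\mu_{i,j}$ in exactly $16$ hubs.

The sites of the hubs are pairwise distinct and differ from the sites of the blocks. The deficit of a hub is $8$ times the number of its public symbols, so the deficits sum to $8\cdot24\cdot Nt=pNt$. In particular, $p$ divides $n$. We set $k=n/p$ and $B=pH$, where $H\le24Nt$ is the number of hubs.

Two distinct hubs are *neighbors* if they share a public symbol.

**Observation 1.** *Every hub has at least $176$ columns, and the deficits of its neighbors sum to at most $128$.*

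Indeed, the sum is at most $2(6\cdot8+16)=128$ for a link. It equals $15\cdot8$ for a stub at a symbol $\mu_{i,j}$, and is at most $5\cdot8+2\cdot16$ for a stub at a symbol $\lambda_{i,j}$.

**Lemma 5.** *This instance of Equal Clustering is a yes-instance if and only if $\mathcal F$ has a perfect matching.*

*Proof.* Let $S_1,\dots,S_t$ be a perfect matching. For each $i$, choose a permutation $\pi_i$ of $[t]$ that maps the unique $j$ with $i\in S_j$ to $1$. For all $i$ and $j$, take the block of color $S_j$ whose site consists of $\lambda_{i,j}$ and $\mu_{i,\pi_i(j)}$. Give $8$ of its columns to each of the $24$ hubs sharing a symbol with it.

Every hub becomes a cluster of size $p$, and the columns it receives have one color. Its site and this color form a median at distance $1$ from all $p$ columns. The other blocks form clusters of cost zero, so the total cost is $pH$.

For the converse, take a valid reduced plan and turn it into a clustering as in Lemma 1. A block with $w'>0$ is not a source, so we can let its $p$ columns form a cluster of cost zero. We discard these clusters and their columns. The remaining blocks are called *used*. They have $w'=0$, so none of them equals a median.

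Call a hub *open* if the median of some remaining cluster has the site of the hub, and fix one such cluster as its *home*. The other hubs are *closed*, and $z$ denotes their number. There are $H-z$ homes. Call a cluster *blank* if the third entry of its median is not a color, and let $\beta$ be the number of blank clusters.

For a column $\mathbf u$, let $\ell(\mathbf u)$ be its distance to its median, except that a hub column is always counted as mismatching in the third row. Then $\ell(\mathbf u)\ge1$ for every remaining column. This convention overestimates the cost of a blank cluster by at most one, and is exact for the other clusters.

Define the *charge* of $\mathbf u$ as $\ell(\mathbf u)-1$ if $\mathbf u$ lies in a home, and as $\ell(\mathbf u)$ otherwise. All charges are nonnegative. If $X$ is their sum, then the cost is at least $X+p(H-z)-\beta$. Therefore

$$X-\beta\le192z. \tag{4}$$

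**Claim 3.1.** $\beta\le X/8$.

*Proof.* In a cluster that is not a home, all $p$ columns have positive charge. The home of a hub $h$ contains at least $D_h\ge8$ columns from outside $h$, and each differs from the median in its site. If this home is blank, each of them is also counted as mismatching in the third row, and so has positive charge. Thus every blank cluster has total charge at least $8$. ∎

**Claim 3.2.** $X\ge224z$.

*Proof.* For an open hub $h$, let $x_h$ be the number of its columns outside its home. Each has charge at least $1$, whether or not it lies in another home.

A column of a closed hub differs from its median in its site, so $\ell\ge2$ for it. In the home of a hub that is not a neighbor, it has $\ell=3$. Hence its charge is at least $2$, unless it lies in the home of a neighbor, where its charge is at least $1$.

Let $y_h$ count the columns in the home of $h$ that belong to closed neighbors of $h$. Then $y_h\le D_h+x_h$, and $y_h=0$ if $h$ has no closed neighbor. By Observation 1,

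$$X\ \ge\ 2\cdot176z+\sum_{h\text{ open}}(x_h-y_h)\ \ge\ 352z-\sum_{\substack{h\text{ has a}\\ \text{closed neighbor}}}D_h\ \ge\ 352z-128z. \qquad ∎$$

By (4) and the two claims, $192z\ge\frac78X\ge196z$. Hence $z=0$ and $X=0$. So every remaining cluster is a home, and the home of $h$ consists of $h$ and $D_h$ columns of used blocks. Each of these block columns is at distance $1$ from the median and has a different site. It therefore shares a public symbol with $h$, and its color is the third entry of the median.

The deficits sum to $pNt$, so there are exactly $Nt$ used blocks. Every public symbol occurs in a stub, and hence in a used block. There are $Nt$ symbols of each of the two kinds, and a block contains one of each kind. Thus every public symbol occurs in exactly one used block.

Let $Q_{i,j}$ be the used block containing $\lambda_{i,j}$. It gives exactly $8$ columns to each stub at its two symbols. This leaves $8$ columns for links if $i\in\{1,N\}$, and $16$ otherwise. So the link of $\lambda_{1,j}$ and $\lambda_{2,j}$ receives $8$ columns from $Q_{1,j}$, and must receive its other $8$ from $Q_{2,j}$. By induction on $i$, the link of $\lambda_{i,j}$ and $\lambda_{i+1,j}$ receives $8$ columns from each of $Q_{i,j}$ and $Q_{i+1,j}$.

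Block columns in the same home have the same color, so $Q_{1,j},\dots,Q_{N,j}$ have a common color $S_j$. By construction, $i\in S_j$ if and only if $Q_{i,j}$ contains $\mu_{i,1}$. For each $i$, this holds for exactly one $j$. Hence $S_1,\dots,S_t$ is a perfect matching. ∎

Lemmas 2–5 prove Theorem 1.

## 4 Polynomial kernels

### 4.1 Clustering without size constraints

We use a marking procedure in the style of sunflower arguments for packing problems (see [3, 5, 9]). Here the sunflowers consist of medians.

*Proof of Theorem 2.* We may assume that $k\le n$. We may also assume that $B\le n$, since otherwise there are few columns already.

Represent a vector $\mathbf u$ by the set of its *features*: the index $i$ and the pair $(i,\mathbf u[i])$, for every $i$ with $\mathbf u[i]\ne0$. For vectors with feature sets $u$ and $c$,

$$d_H(u,c)=\tfrac12(|u|+|c|)-|u\cap c|. \tag{5}$$

Call the distinct columns *points*, and weight them by their multiplicities. A point has at most $2d$ features.

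Let $\mathcal M$ be the set of $2d$-sparse vectors. It has polynomial size, and its members have at most $4d$ features. Every optimal median lies in $\mathcal M$, because every point is closer to the zero vector than to any vector outside $\mathcal M$.

Let $\tau$ be the number of points minus $k$. If $\tau\le0$, we have a yes-instance, so let $\tau\ge1$. A *packing* is a collection of disjoint sets $C$ of points, each with $|C|\ge2$, such that $\sum_C(|C|-1)\ge\tau$ and the total weighted cost of these sets is at most $B$.

Identical columns can be assigned to the same nearest median, and splitting a cluster does not increase the cost. So the instance is a yes-instance exactly when a packing exists. A set $C$ costs at least $|C|-1\ge|C|/2$, and hence a packing contains at most $2B$ points. In particular, we may assume that $B\ge1$.

We call $\mathrm{Mark}(\emptyset)$, where for a set $K$ of features, $\mathrm{Mark}(K)$ does the following.

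1. For every $L\subseteq K$ and $j\le2d$, consider the points $u\supseteq L$ with $|u|=j$. Mark the $2B$ lightest of them, or all of them if there are fewer.
2. For all nonnegative integers $a\le2B$, $b\le B$ and $j\le4d$, call $c\in\mathcal M$ a *candidate* if $K\subsetneq c$, $|c|=j$, and $c$ has a *witness*. A witness is a set $P$ of $a$ points, each intersecting $c\setminus K$, with $\sum_{u\in P}w(u)d_H(u,c)=b$. Greedily choose candidates whose *petals* $c\setminus K$ are pairwise disjoint, until $4dB+1$ are chosen or none can be added. Mark one witness of each chosen candidate.
3. Call $\mathrm{Mark}(K\cup\{x\})$ for every feature $x$ of a chosen petal.

Witnesses can be found in polynomial time by the usual dynamic program for subset sum. The recursion has depth at most $4d$. Each call marks $O(B^4)$ points and makes $O(B^3)$ calls. Thus $O(B^{12d+4})$ points are marked in polynomial time.

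**Claim 4.1.** *If there is a packing, then there is one consisting of marked points.*

*Proof.* Choose a packing with the fewest sets containing an unmarked point, and suppose that $C$ is such a set. Let $c\in\mathcal M$ be an optimal median of $C$. Let $K\subseteq c$ be maximal such that $\mathrm{Mark}(K)$ was called, and let $P$ consist of the points of $C$ that intersect $c\setminus K$.

If $K=c$, then $P=\emptyset$, and we put $c'=c$. Otherwise, $c$ is a candidate with witness $P$ for suitable $a,b,j$. By the maximality of $K$, its petal intersects no chosen petal. So $4dB+1$ candidates were chosen for $a,b,j$.

The points of the packing have at most $4dB$ features in total, so one chosen candidate $c'$ has a petal that avoids them all. Its marked witness $P'$ is then disjoint from the packing. Replace $P$ by $P'$, which has the same size and costs as much with respect to $c'$ as $P$ did with respect to $c$.

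In both cases, $K\subseteq c'$ and $|c'|=|c|$. Every $u\in C\setminus P$ satisfies $u\cap c\subseteq K$, so $d_H(u,c')\le d_H(u,c)$ by (5).

If such a point $u$ is unmarked, then step 1 marked $2B$ points $u'$ with $u'\supseteq u\cap c$, $|u'|=|u|$ and $w(u')\le w(u)$. At least one of them is outside the current packing. By (5), it satisfies $d_H(u',c')\le d_H(u,c)$, and we replace $u$ by it. Doing this for each unmarked $u$ in turn replaces $C$ by a marked set of the same size and no greater cost. This contradicts the choice of the packing. ∎

Let $s'$ be the number of marked points. If $s'\le\tau$, there is no packing, and we return a trivial no-instance. Otherwise, delete the unmarked points and set $k'=s'-\tau$. Reduce every multiplicity larger than $B+1$ to $B+1$. This is safe because, both before and after the change, such a point must coincide with its median. Finally, delete the zero rows and rename the remaining symbols. ∎

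**Proposition 2.** *For fixed $r\ge3$ and $\varepsilon>0$, Categorical Clustering with $2r-1$ rows, with the alphabet in the input, has no compression of size $O(B^{r-\varepsilon})$ unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}$.*

*Proof.* We reduce from Perfect Set Matching. The column of an element $i\in[N]$ has $i$ in the first $r$ rows and $0$ in the others. The column of a set $S$ lists its elements in the first $r$ rows and has the symbol $S$ in the others. Let $k=|\mathcal F|$ and $B=rN-t$.

Consider a cluster $I$ containing $h$ sets, and count agreements with its median in the first $r$ rows. The elements contribute at most $r$ agreements in total. The sets contribute at most $(r-1)h+1$, since at most one of them agrees in all $r$ rows. Each remaining row costs at least $h$ if $I$ contains an element, and at least $h-1$ otherwise.

It follows that $I$ costs at least $r(|I|-1)$ if it contains no element, and at least $r(|I|-1)-1$ in general. Equality in the last bound requires that $I$ contains a set together with all its elements. Since $\sum_I r(|I|-1)=rN$, a solution has at least $t$ such clusters, and they yield a perfect matching.

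Conversely, cluster each set of a perfect matching with its elements, and leave the other sets as singletons. This costs $t(r^2-1)=B$. As $B=O(N)$, Proposition 1(a) completes the proof. ∎

### 4.2 Clustering with size constraints

Consider an instance of Equal Clustering with two rows and $p=n/k$. Call $\mathbf c$ a *terminal* if $p$ does not divide $w(\mathbf c)$. Let $\Sigma_1$ and $\Sigma_2$ be the sets of first and second entries of terminals.

**Lemma 6.** *In a valid plan with the fewest moves, every source belongs to $\Sigma_1\times\Sigma_2$.*

*Proof.* Such a plan is reduced. Suppose that a source $\mathbf s$ lies outside $\Sigma_1\times\Sigma_2$, say with $\mathbf s[1]\notin\Sigma_1$. It is not a terminal, so at least $p$ moves leave it.

We find a destination $\mathbf c$ and a plan with fewer moves and no greater length, whose result differs only by $+p$ at $\mathbf s$ and $-p$ at $\mathbf c$. Every destination has $w'\ge p$, so this plan is valid, which is a contradiction.

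First suppose that some destination $\mathbf c$ receives at least $p$ moves. Repeat the following $p$ times. If there is a move $\mathbf s\to\mathbf c$, delete it. Otherwise, replace a pair of moves $\mathbf u\to\mathbf c$ and $\mathbf s\to\mathbf v$ by $\mathbf u\to\mathbf v$. Since all distances are at most $2$, this gives the required plan.

Now suppose that every destination receives fewer than $p$ moves. Then every destination is a terminal, and so differs from $\mathbf s$ in the first row. Let $\mathbf s\to\mathbf c$ be a shortest move leaving $\mathbf s$. For every move $\mathbf s\to\mathbf v$, we have

$$d_H(\mathbf c,\mathbf v)\le d_H(\mathbf s,\mathbf v).$$

This is clear if the right side is $2$. If it is $1$, then $\mathbf v$ and $\mathbf c$ both agree with $\mathbf s$ in the second row. Delete one move $\mathbf s\to\mathbf c$, and replace $p-1$ further moves $\mathbf s\to\mathbf v$ by $\mathbf c\to\mathbf v$, omitting those with $\mathbf v=\mathbf c$. This again gives the required plan. ∎

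*Proof of Theorem 3.* We begin with the kernel. If there is no terminal, we have a yes-instance. If there are more than $2B$ terminals, we have a no-instance, since every terminal must be an end of a move. If $p>2B$, the instance can be solved in polynomial time [7, Section 5]. Indeed, each $w'(\mathbf c)$ must then be the unique multiple of $p$ within $B$ of $w(\mathbf c)$, and only an assignment problem remains.

Otherwise, we define new multiplicities $w_1$. Outside $\Sigma_1\times\Sigma_2$, let $w_1=0$. Inside, let $w_1(\mathbf c)$ be the least integer that is congruent to $w(\mathbf c)$ modulo $p$ and is at least $\min\{w(\mathbf c),B\}$. We keep $p$ and $B$, and adjust $k$.

Since $w_1\le w$ and $w_1\equiv w\pmod p$, a valid plan for $w_1$ is valid for $w$. Conversely, the plan of Lemma 6 is valid for $w_1$, because at most $\min\{w(\mathbf c),B\}$ of its moves leave any $\mathbf c$. The new matrix has at most $(2B)^2(B+p)\le12B^3$ columns.

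It remains to treat the polynomial cases. With one row, the possible medians are the symbols. The shortest plan with a given result $w'$ has length $\frac12\sum_{\mathbf c}|w'(\mathbf c)-w(\mathbf c)|$.

For binary $1$-sparse columns, breaking ties in favor of $0$ gives $1$-sparse medians. The shortest plan with a result $w'$ supported on such vectors has length $\sum_{\mathbf c\ne\mathbf 0}|w'(\mathbf c)-w(\mathbf c)|$.

In both cases, the length is a sum of separate terms over polynomially many vectors. We process these vectors in order, choose $k_{\mathbf c}$ and $w'(\mathbf c)\in[pk_{\mathbf c},qk_{\mathbf c}]$ for each, and store the minimum length for each pair of partial sums. The final sums must be $k$ and $n$. By Lemma 1, this dynamic program solves Capacitated Clustering in polynomial time. The other variants follow by trying all permitted pairs $p\le q\le n$. ∎

## 5 Conclusion

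The algorithm of [7] shows that size constraints preserve fixed-parameter tractability in $B$ over a fixed alphabet. We showed that, unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}$, they do not preserve polynomial kernels, and we determined the numbers of rows and of ones per column at which such kernels are lost.

Several questions remain. We did not optimize the cluster size $192$, while size $2$ reduces to weighted matching. What is the smallest cluster size for which Equal Clustering with a fixed number of rows is WK[1]-hard? Our first two reductions use clusters whose size grows with $N$. Is there also a lower bound for binary matrices in which both the cluster size and the number of ones per column are constant? Finally, it would be interesting to close the constant-factor gap between the exponents in Theorem 2 and Proposition 2.
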